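# On Nonlinear Scalar Dynamics behind an Occluder: Crossings, Returns, and Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability results for physics from video determine a scalar law $z''+a(z)z'+b(z)=0$ at the states the camera sees. They reach other states only through an assumed polynomial or analytic form of the coefficients. We ask what video determines on an interval hidden by an occluder, when $a$ is any continuous function and $b$ is any locally Lipschitz function. For undamped motion, the shape of a hidden potential well is classically unidentifiable. We show that friction removes this ambiguity. If the occluder hides a single well and no periodic or homoclinic orbit, one convergent sequence of crossings determines both hidden coefficients and the width of the interval. The affine coordinate learned on the visible states then extends across the occluder. For motions that turn around while hidden, we give an explicit reconstruction and a Hölder bound for finitely many noisy observations. The proofs use complex velocities, for which the equation of motion becomes Loewner's equation.

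## 1 Introduction

Encoder-based methods estimate physical parameters by fitting a declared differential equation to a coordinate learned from video frames (Garcia et al., 2025). Because the coordinate is unknown, a good fit need not give the right law. Wang et al. (2026a) resolve this for linear equations: three velocities at each state force the learned coordinate to be affine. Wang et al. (2026b) extend the result to nonlinear damping and force, and derive the resulting invariants and calibration rules.

Their argument works one state at a time, so its conclusion stops at the edge of the observed window. Yet the clock keeps running while an object is out of sight. Consider a pendulum whose lowest positions are covered by a screen. The video shows how fast it disappears, how long it stays hidden, and how fast it emerges. Without friction, these data cannot determine the hidden force, since shearing a potential well preserves all travel times (Landau and Lifshitz, 1976, §12). Friction adds a second unknown function. This leads to our question: *can video identify a nonlinear law at states it never shows, with no assumption on the form of the coefficients?*

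**Contributions.** ① We prove that crossings identify a hidden single-well law with no closed orbit, against arbitrary competing laws. Under constant damping, a hidden well is identifiable exactly when the damping is nonzero. ② We show that coordinate alignment and physical calibration carry across the occluder. ③ We reduce recovery from returning motions to two linear boundary problems. This extends Abel's inversion formula to unknown state-dependent damping and yields a stability bound.

Appendix A discusses earlier work, and Appendices B–E contain the proofs.

## 2 Problem Setup and Identification Targets

**Declared dynamics.** A *law* is a pair $(a,b)$ on an open interval, with $a$ continuous and $b$ locally Lipschitz, defining

$$z''+a(z)z'+b(z)=0. \tag{1}$$

In the variables $(z,\ z'+\int^z a)$ this is a locally Lipschitz system. Solutions are therefore unique and depend continuously on their initial values. We write $(a,b)$ for the physical law and $(a_\eta,b_\eta)$ for the fitted law. The declared family may contain all laws.

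**Observations.** Frames carry no information about the state while it lies in the hidden interval $J=[\ell,r]$. The object is visible on two open intervals $U_-$ and $U_+$ adjoining $J$ on the left and right.

A *passage* is a solution on $[0,T]$ that lies in $(\ell,r)$ for $0<t<T$ and is at an edge of $J$, with nonzero velocity, at both ends. Its *record* is $(z'(0),z'(T),T)$. It is a *crossing* if the two edges differ and a *return* otherwise.

A family of crossings is *accumulating* if it contains a sequence of distinct crossings in one direction such that either the records converge to a finite triple with nonzero velocities, or the speeds at $\ell$ tend to infinity.

**Definition 2.1 (Admissible report through an occluder).** A report consists of an encoder and a fitted law. It is admissible if:

1. on $U_-\cup U_+$, the encoder output is $\hat z=f(z)$ for one strictly monotone $C^2$ map $f$ into the fitted domain;
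2. $\hat z$ solves the fitted equation whenever $z\in U_-\cup U_+$;
3. during each observed passage, a solution of the fitted equation joins the two visible pieces of $\hat z$ through the interior of the gap between $f(U_-)$ and $f(U_+)$.

The third condition says that the fitted model predicts the reappearance correctly and predicts no earlier one.

**Identification target.** A window has *three-slope coverage* if each of its states is visited with three distinct velocities. Wang et al. (2026b, Theorem 3.1) prove that on such a window a nonconstant $C^2$ map satisfying condition 2 has the form $f(u)=\lambda u+\tau$, and that

$$a_\eta(\lambda u+\tau)=a(u),\qquad b_\eta(\lambda u+\tau)=\lambda b(u). \tag{2}$$

Any three distinct crossings provide this coverage on sufficiently narrow windows. That theorem allows different constants on $U_-$ and $U_+$ and says nothing on $J$. Our target is (2) on $U_-\cup J\cup U_+$, with a single pair $(\lambda,\tau)$.

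## 3 Crossings: Rigidity, Friction, and Calibration

### 3.1 Identification across the Occluder

We say that $J$ holds a *single well* if, for some $e\in J$,

$$(u-e)\,b(u)>0\qquad\text{for all }u\in J\setminus\{e\}. \tag{3}$$

Taking $e$ to be an endpoint includes every force with no zero in $J$. A *hidden closed orbit* is a nonconstant periodic or homoclinic solution whose positions all lie in $J$. There is none if $a$ has no zero in $J$, because the energy is then strictly monotone.

**Theorem 3.1 (Crossing rigidity).** *Suppose $J$ holds a single well and no hidden closed orbit of $(a,b)$. Let $(\tilde a,\tilde b)$ be any law whose crossings of an interval $[\ell,\tilde r]$ reproduce the records of an accumulating family. Then $\tilde r=r$ and $(\tilde a,\tilde b)=(a,b)$ on $J$.*

The competing law may have any number of wells and closed orbits. The observed crossings may all be fast, so that the object never comes near rest while hidden.

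The proof writes velocity and travel time as functions of position:

$$\partial_uV_{s,u}=-a(u)-\frac{b(u)}{V_{s,u}},\qquad V_{s,s}(\zeta)=\zeta,\qquad G_{s,u}(\zeta)=\int_s^u\frac{dy}{V_{s,y}(\zeta)}. \tag{4}$$

These functions are holomorphic for large complex $\zeta$, where

$$V_{s,u}=\zeta-A-\frac B\zeta-\frac M{\zeta^2}+O(\zeta^{-3}),\qquad G_{s,u}=\frac{u-s}{\zeta}+O(\zeta^{-2}). \tag{5}$$

Here $A=\int_s^u a$, $B=\int_s^u b$ and $M=\int_s^u Ab$.

We continue the observed maps to entry speeds slightly too small to cross. The exit velocity becomes complex and traces an arc in the upper half-plane. This arc, with the continued travel time, determines a layer of the law at one edge of $J$. The layer can then be removed from the problem. The process stops early only if a closed orbit touches both edges of what remains.

**Theorem 3.2 (Affine alignment through an occluder).** *Suppose $J$ holds a single well and no hidden closed orbit. Assume that the videos contain an accumulating family of crossings and have three-slope coverage on $U_\pm$. Then every admissible report has $f(u)=\lambda u+\tau$ on both windows with the same constants, and (2) holds on $U_-\cup J\cup U_+$.*

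An anchor measured in one window therefore calibrates the other window and the hidden interval. A known occluder width also serves as an anchor, since the latent gap has length $|\lambda|(r-\ell)$.

### 3.2 Family-Specific Recovery

**Corollary 3.3 (Exact criterion for constant damping).** *Let $a\equiv\delta$, and let (3) hold with $\ell<e<r$. If $\delta\ne0$, every accumulating family determines the law on $J$. If $\delta=0$, an infinite-dimensional family of laws agrees with it outside $J$ and has the same record for every passage.*

This covers the linear and hardening Duffing oscillators, and the pendulum with $J\subset(-\pi,\pi)$. In each case uniqueness holds among all laws, so the data verify the assumed functional form behind the screen.

**Corollary 3.4 (One clip).** *For the Van der Pol law $z''+\mu(z^2-1)z'+z=0$ with $\mu>0$, let $J$ lie in the interior of the range of the limit cycle. Then one nonconstant, nonperiodic clip on $[0,\infty)$ satisfies the hypotheses of Theorem 3.2 on sufficiently narrow windows.*

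## 4 Beyond Crossings: Reconstruction and Stability

### 4.1 When the Object Turns Around

Place the left edge at $\ell=0$ and suppose $b>0$ on $[0,x]$, where $0<x<r$. Let $v>0$ be the entry velocity that comes to rest at $x$. Each entry velocity $w\in(0,v]$ gives a return, with exit velocity $P(w)<0$ and duration $T(w)$.

Let $\mathbb H$ be the upper half-plane. Let $\mathcal H_v$ consist of the functions that are continuous on $\overline{\mathbb H}$, holomorphic on $\mathbb H$, and real on $\mathbb R\setminus(P(v),v)$.

**Theorem 4.1 (Linear reconstruction from returns).** *There are unique $h,g\in\mathcal H_v$ such that, for $0<w\le v$,*

$$\begin{aligned}h(w)-h(P(w))&=0, & &h(v)=0,\quad h(\zeta)-\zeta\text{ is bounded},\\ g(w)-g(P(w))&=T(w), & &g(\infty)=0.\end{aligned} \tag{6}$$

*They satisfy*

$$h(\zeta)=\zeta-\int_0^xa-\frac1\zeta\int_0^xb+O(\zeta^{-2}),\qquad x=\lim_{\zeta\to\infty}\zeta g(\zeta)=-\frac1\pi\int_0^vT(w)\,d\operatorname{Im}h(w). \tag{7}$$

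*Any law reproducing the returns for a dense subset of $(0,v)$ equals $(a,b)$ on $[0,x]$.*

Varying $v$ and differentiating recovers $a$ and $b$. When $a=0$, we have $h=\sqrt{\zeta^2-v^2}$, and (7) becomes Abel's formula $x=\pi^{-1}\int_0^v wT(w)(v^2-w^2)^{-1/2}dw$.

Returns identify the two sides of a hidden hill, which complements Theorem 3.1.

**Corollary 4.2 (At most one hidden equilibrium).** *If $b$ has at most one zero in $J$ and there is no hidden closed orbit, the records of all passages determine the length of $J$ and the law on $J$.*

### 4.2 Approximate Records

**Theorem 4.3 (Stability of returns).** *Let two laws satisfy $|a|,|\tilde a|\le K$ and $K^{-1}\le b,\tilde b\le K$ on $J=[0,r]$. Let $0=w_0<w_1<\dots<w_N$ have gaps at most $\Delta$. Suppose $w_1,\dots,w_N$ give returns under both laws, with exit velocities and durations differing by at most $\varepsilon$. If $\sigma=\varepsilon+\Delta\le1$, then, up to the physical turning point of $w_N$,*

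$$\Big|\int_0^u(b-\tilde b)\Big|\le C\sigma^{1/2},\qquad \Big|\int_0^u(a-\tilde a)\Big|\le C\sigma^{1/4},$$

*where $C$ depends only on $K$ and $r$.*

Fast crossings admit no Hölder bound.

**Proposition 4.4 (Limits of crossing data).** *Fix a law on $J$.*

1. *Given finitely many of its crossings, there are two distinct laws, arbitrarily close to it, that have identical records at those entry velocities.*
2. *There are $C,R>0$ such that, for every $n\ge1$, two 1-Lipschitz perturbations of $b$ are $|J|/(2n+1)$ apart in supremum norm, while their maps $V_{\ell,r}$ and $G_{\ell,r}$ differ by at most $C2^{-n}$ on $|\zeta|\ge2R$.*

### 4.3 A Squared-Velocity Channel

Consider $z''=c_0(z)+c_1(z)z'+c_2(z)(z')^2$, with $c_0$ locally Lipschitz and $c_1,c_2$ continuous. The normalizer used by Wang et al. (2026b) solves $\psi''+c_2\psi'=0$ with $\psi'>0$. It converts this equation into (1), with $a\circ\psi=-c_1$ and $b\circ\psi=-\psi'c_0$.

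This change preserves single wells, closed orbits, coverage and accumulation. Theorem 3.2 therefore applies to the two canonical laws, with state map $\psi_\eta\circ f\circ\psi^{-1}$.

## 5 Discussion and Limitations

A state does not have to be visible for the law at that state to be identifiable. For a single well, entry and exit observations replace the assumption of a parametric form, provided no closed orbit is hidden. The classical ambiguity of conservative wells disappears under arbitrarily weak constant damping.

**Limitations.** These results are structural, and we report no experiments. Exact recovery uses infinitely many passages, and recovery from fast crossings is severely ill-conditioned. The exponents in Theorem 4.3 are not claimed to be optimal. We do not settle intervals containing several equilibria, or the states spanned by a hidden limit cycle.

## Appendix A. Extended Related Work

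**Mechanical inverse problems.** Recovery of a monotone potential from frictionless travel times goes back to Abel (1826); see Keller (1976). The shear in Corollary 3.3 is also classical. Novikov (1999) and Jollivet (2012) study inverse scattering for energy-conserving Newton equations in higher dimensions. Determining a medium from its boundary inward is the familiar strategy of layer stripping. Here the damping is unknown, and the first layer is reached by analytic continuation.

**Abel and Loewner equations.** The reciprocal $y=1/V$ solves the Abel equation $y'=ay^2+by^3$, and the first expansion in (5) is a form of its standard return-map expansion (Briskin et al., 1998). Where $b>0$, the variables $X=V+A$ and $S=B/2$ give the reverse Loewner equation

$$dX/dS=-2/(X-A).$$

The map $P$ is then a conformal welding. Marshall and Rohde (2005) and Lind (2005) prove that drivers of this regularity generate quasislits, which are determined by their weldings; see also Margarint and Mesikepp (2022). The slit property in Lemma B.3, and the fact that $P$ determines $A$ as a function of $B$, thus belong to Loewner theory. We prove the lemma directly because we also need boundary estimates for the travel time. The additions here are the use of travel time to recover position, the rigidity of crossings through a well, and the stability bound.

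## Appendix B. Real and Complex Velocities

Wherever the maps are defined, they compose according to

$$V_{s,u}=V_{c,u}\circ V_{s,c},\qquad G_{s,u}=G_{s,c}+G_{c,u}\circ V_{s,c}. \tag{8}$$

Since $y=0$ solves $y'=ay^2+by^3$, both $1/V$ and $G$ are holomorphic in $1/\zeta$ near zero, for any law. Substitution in (4) gives (5). We call $V_{s,u}$ and $G_{s,u}$ near infinity the *germs* on $[s,u]$.

**Lemma B.1 (Crossings and their limits).** *The velocity never vanishes during a crossing. If the records of crossings in one direction converge to a finite triple $(v,w,T)$, the solution entering with velocity $v$ reaches the far edge at time $T$ with velocity $w$, and its velocity is nonzero on $(0,T)$.*

*Proof.* By uniqueness, a nonconstant solution has $z''\neq0$ whenever $z'=0$. Suppose a crossing from the left first comes to rest at $x$. It turns back, and later regains $x$ along a leg starting from rest in $(\ell,x)$. In the phase plane, this leg starts below the first leg and ends on or above it. Some phase point therefore recurs, at times $0<t'<t''<T$. Uniqueness gives $z(t''-t')=\ell$, a contradiction.

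For the limit, continuous dependence gives a monotone nonconstant solution with the stated end values. An interior zero of $z'$ would be an extremum of $z'$, and hence also a zero of $z''$. ∎

**Lemma B.2 (Recovery of the germs).** *Suppose an accumulating family of crossings of $[\ell,r]$ is matched by crossings of $[\ell,\tilde r]$ under a second law. Assume equal durations, equal velocities at $\ell$, and right-edge velocities multiplied by a fixed $\kappa>0$. Then $\kappa=1$, $\tilde r=r$, and the germs agree.*

*Proof.* The velocities at $\ell$ that belong to crossings form an open set. Solutions of (4) are ordered, so this set consists of a positive ray and a negative ray. Their reciprocals, together with $0$, form an open interval on which $1/V$ and $G$ are analytic.

The observed reciprocals accumulate in this interval for both laws, by Lemma B.1. The identity theorem gives $\tilde V=\kappa V$ and $\tilde G=G$ near infinity. The leading terms in (5) give $\kappa=1$ and $\tilde r=r$. ∎

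The next lemma applies on any compact interval where $b>0$, after extending the coefficients by constants.

**Lemma B.3 (The slit).** *Suppose $|a|\le K$ and $K^{-1}\le b\le K$. Constants below depend only on $K$ and on bounds for $u-s$ and $|\zeta|$.*

1. *$V$ and $G$ extend continuously to $s\le u$, $\zeta\in\overline{\mathbb H}$, and are $\frac12$-Hölder in $\zeta$.*
2. *The points $\gamma_u(x):=V_{x,u}(0)$, $s\le x\le u$, form a simple arc of bounded length. It lies in $\mathbb H$ except for $\gamma_u(u)=0$.*
3. *For each $x\in(s,u]$, exactly two real initial values $w$, one of each sign, give solutions of (4) that first vanish at $x$. Writing $x=x(w)$ and $x(0)=s$, the function $x$ is continuous, and $x'(w)/w$ lies between positive constants. For these $w$,*
$$V_{s,u}(w)=\gamma_u(x),\qquad G_{s,u}(w)=G_{s,x}(w)+G_{x,u}(0),\qquad G_{s,x}(w)\in\mathbb R.$$
*For all other real $w\neq0$, both maps are real and $V_{s,u}(w)\ne0$.*
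4. *$V_{s,u}$ maps $\mathbb H$ conformally onto $\mathbb H\setminus\gamma_u([s,u])$.*

*Proof.* For $\zeta\in\mathbb H$, we have $\partial_u\operatorname{Im}V=b\operatorname{Im}V/|V|^2>0$, and $|\partial_uV|\le2K$ when $|V|\ge1$. Thus $V$ exists for all $u\ge s$, is bounded on bounded sets, and is holomorphic and injective in $\zeta$.

*Small velocities.* Put $\rho_0=1/(2K^2)$. Where $|V|\le\rho_0$, the derivative $\partial_uV^2=-2b-2aV$ has real part at most $-1/K$ and modulus at most $3K$.

Let $\rho\le\rho_0/2$. Each component of $\{y\in[s,u]:|V_{s,y}|<\rho_0\}$ meets $\{|V|<\rho\}$ in measure at most $2K\rho^2$. A component that meets this set is either all of $[s,u]$ or has length at least $\rho_0^2/(4K)$. This gives the first bound below, which is trivial for larger $\rho$. The other two follow by integrating the distribution function:

$$\big|\{y:|V_{s,y}|<\rho\}\big|\le C\rho^2,\qquad \int_Y\frac{dy}{|V|}\le C|Y|^{1/2},\qquad\int_{|V|>\rho}\frac{dy}{|V|^3}\le\frac C\rho. \tag{9}$$

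Here $Y\subset[s,u]$ is any measurable set.

*Part 1.* Let $E=\exp(-\int_s^u a/V)$. By (9), $|E|$ lies between positive constants. The variational equation gives

$$\partial_\zeta V^2=2\zeta E,\qquad \partial_sV^2=2\big(b(s)+a(s)\zeta\big)E. \tag{10}$$

Hence $V^2$ is jointly Lipschitz on bounded convex sets, with some constant $L$.

Take two arguments at distance $d$, with values $V_1,V_2$. If $|V_1|^2\le2Ld$, both values are $O(\sqrt d)$. Otherwise $|V|\ge|V_1|/\sqrt2$ on the segment joining the arguments, and $|V_1-V_2|\le Ld/|V_1|$. Thus $V$ is $\frac12$-Hölder and extends to the boundary.

The bounds (9) persist by Fatou's lemma. They make $1/V$ uniformly integrable, so $G$ and $E$ extend continuously. Consequently $V^2$ is $C^1$ up to the boundary, and (8) and (10) hold there.

To compare two values of $G$, split the integral according to the same two cases. The first has measure $O(d)$ and contributes $O(\sqrt d)$. In the second, the integrands differ by $O(d/|V_1|^3)$, which also contributes $O(\sqrt d)$ by (9).

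*Part 2.* By (10),

$$\partial_x\gamma_u(x)^2=2b(x)E,\qquad E=1+O(\sqrt{u-x}).$$

For small $u-x$ this gives $\operatorname{Re}\gamma_u(x)^2\le-(u-x)/K$, so $\operatorname{Im}\gamma_u(x)\ge\sqrt{(u-x)/K}$. The imaginary part increases with $u$. Hence $\operatorname{Im}\gamma_u(x)\ge c\sqrt{u-x}$ throughout, and $|\gamma_u'(x)|\le C/\sqrt{u-x}$. This bounds the length.

The solution with value $\gamma_u(x)$ at $u$, followed to the left, first vanishes at $x$. The arc is therefore simple and disjoint from $V_{s,u}(\mathbb H)$.

*Part 3.* The motion at rest at $x$ gives two real branches to the left of $x$. They cannot vanish again, because $\partial_uV^2<0$ wherever $V$ is small. Uniqueness for (1) excludes other branches.

Ordering of solutions shows that $x(w)$ is continuous and increases with $|w|$ on each side of zero. Differentiating $\operatorname{Re}V_{s,x}(w)^2=0$ gives $x'(w)=wE/b(x)$, with $E>0$. By continuity, the boundary values follow the real solution up to its first zero. The stated formulas then follow from (8).

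*Part 4.* The map $V_{s,u}$ is proper on $\overline{\mathbb H}$ and sends $\mathbb R$ into $\mathbb R\cup\gamma_u([s,u])$. Its image of $\mathbb H$ is thus open and relatively closed in the connected set $\mathbb H\setminus\gamma_u([s,u])$. ∎

## Appendix C. Proofs for Crossings

Call a motion across $[p,q]$ *grazing* if its velocity vanishes at exactly one endpoint and nowhere else.

**Lemma C.1 (Existence of a grazing motion).** *If $[p,q]$, with $p<q$, holds a single well and no closed orbit, it has a grazing motion.*

*Proof.* If $e<q$, let $R_+>0>R_-$ be the velocity branches on $(e,q)$ of the motion at rest at $q$. They have limits at $e$, because their squares have bounded derivatives. Moreover,

$$(R_+-R_-)'=-b\,(1/R_+-1/R_-)<0,$$

so $R_+(e)>R_-(e)$. If $e=p$, one of these limits is nonzero, and that branch is grazing. The case $e=q$ is symmetric.

Otherwise, let $L_\pm$ be the branches on $(p,e)$ of the motion at rest at $p$. Suppose $R_+(e)>L_+(e)$. Then $R_+$ continues to the left and stays above $L_+$. It cannot vanish at $p$, since it would then coincide with $L_+$. Thus it is grazing. The reverse inequality, and either strict inequality between $R_-(e)$ and $L_-(e)$, are handled in the same way.

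The remaining case is $R_\pm(e)=L_\pm(e)$ for both signs. At most one of these two values is zero. The four branches then form a periodic orbit or a homoclinic orbit, which is excluded. ∎

**Lemma C.2 (Removal of a layer).** *Suppose two laws have the same germs on $[p,q]$, and the first has a grazing motion. Then the laws agree near the endpoint where that motion is at rest.*

*Proof.* Space reflection and time reversal preserve equality of germs. We may therefore assume that the motion enters at $p$ with velocity $w_*>0$ and stops at $q$. Then $b(q)>0$, and the positive crossing velocities are $(w_*,\infty)$. As $w\downarrow w_*$, the exit velocity tends to zero and the duration has a finite limit, by Lemma B.3.

*Step 1: the second law also grazes.* Let $(\tilde w_*,\infty)$ be its positive crossing velocities. By analyticity, the records agree on the intersection of the two rays.

If $\tilde w_*<w_*$, the second law has a crossing at $w_*$ with exit velocity zero, which is impossible. If $\tilde w_*>w_*$, Lemma B.1 makes $\tilde w_*$ a crossing velocity of the second law, which is also impossible. Hence $\tilde w_*=w_*$. Lemma B.1 now gives a grazing motion of the second law, so $\tilde b(q)>0$.

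*Step 2: the slits coincide.* Choose $c\in(p,q)$ with $b,\tilde b>0$ on $[c,q]$. For both laws, the solutions of (4) are nonzero on $[p,c]$ for all initial values in a union $N$ of discs centered on, and covering, $[w_*,\infty)$. These solutions preserve the sign of the imaginary part.

By (8) and Lemma B.3, the maps $V_{p,q}$ and $G_{p,q}$ of each law are holomorphic on the connected set $N\cap\mathbb H$ and continuous up to $N\cap\mathbb R$. They agree for large arguments, and hence throughout.

For $w$ slightly below $w_*$, let $x(w),\tilde x(w)\in(c,q)$ be the two turning points. Both increase continuously to $q$ as $w\uparrow w_*$. The boundary values give

$$\gamma_q(x(w))=\tilde\gamma_q(\tilde x(w)),\qquad \operatorname{Im}G_{x(w),q}(0)=\operatorname{Im}\tilde G_{\tilde x(w),q}(0). \tag{11}$$

Fix one such $w$, and abbreviate its turning points to $x,\tilde x$. By (11) on $[w,w_*]$, the maps $V_{x,q}$ and $\tilde V_{\tilde x,q}$ send $\mathbb H$ onto the same slit domain. Both are asymptotic to $\zeta$, so they differ by a real translation of the argument. For each map, $0$ is the only preimage of the tip of the slit. Therefore

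$$V_{x,q}=\tilde V_{\tilde x,q}.$$

*Step 3: the depths coincide.* Let $F=G_{x,q}-\tilde G_{\tilde x,q}$, and take $\zeta\in\mathbb R$. If the common value $V_{x,q}(\zeta)$ is real, both terms of $F(\zeta)$ are real. Otherwise that value lies on the common slit. The imaginary parts of the two terms then agree, by Lemma B.3(3) and (11).

Thus $F$ is real on $\mathbb R$ and vanishes at infinity. Reflection and Liouville's theorem give $F=0$, and (5) gives $x=\tilde x$. Applying (5) to $V_{x,q}=\tilde V_{x,q}$ yields

$$\int_x^qa=\int_x^q\tilde a,\qquad\int_x^qb=\int_x^q\tilde b.$$

This holds for every $x<q$ near $q$, and differentiation finishes the proof. ∎

**Proof of Theorem 3.1.** Lemma B.2 gives $\tilde r=r$ and equal germs on $J$. Suppose the laws differ. Let $[p,q]$ be the smallest closed interval containing all points of $J$ where they do. Continuity gives $p<q$.

The laws have the same germs on $[\ell,p]$ and on $[q,r]$, and the velocity germs are invertible. By (8), their germs on $[p,q]$ agree. This interval inherits both hypotheses on the physical law. Lemmas C.1 and C.2 show that the laws agree near $p$ or near $q$, contradicting minimality. ∎

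**Proof of Theorem 3.2.** The three-slope theorem gives $f=\lambda_\pm u+\tau_\pm$ and (2) on $U_\pm$. Monotonicity gives $\kappa:=\lambda_+/\lambda_->0$. Set

$$\tilde a(u)=a_\eta(\lambda_-u+\tau_-),\qquad \tilde b(u)=b_\eta(\lambda_-u+\tau_-)/\lambda_-.$$

In this coordinate the latent gap is an interval $[\ell,\tilde r]$, and Definition 2.1 supplies the hypotheses of Lemma B.2. Hence $\kappa=1$ and $\tilde r=r$, so $\lambda_+=\lambda_-$ and $\tau_+=\tau_-$. Theorem 3.1 gives (2) on $J$. ∎

**Proof of Corollary 3.3.** For $\delta\ne0$, apply Theorem 3.1. For $\delta=0$, let $u_-(\mathcal E)<e<u_+(\mathcal E)$ be the inverse branches of the potential $B$. Add to both branches the same $C^1$-small smooth function, compactly supported in $(B(e),\min\{B(\ell),B(r)\})$. This defines a new law, unchanged near the edges and outside $J$.

Every passage has energy $\mathcal E_0$ above that support and traverses the two modified pieces equally often. The time for one traversal of both is

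$$\int\frac{u_+'(\mathcal E)-u_-'(\mathcal E)}{\sqrt{2(\mathcal E_0-\mathcal E)}}\,d\mathcal E,$$

which is unchanged. Energy conservation preserves the exit velocity. ∎

**Proof of Corollary 3.4.** By Liénard's classical theorem, the limit cycle is unique and attracts every nonconstant solution. Thus no closed orbit lies in $J$, and $b(u)=u$ satisfies (3). The rightward crossings of the clip are distinct, and their records converge to that of the cycle. Any three of them give coverage near the edges. ∎

## Appendix D. Proofs for Returns

**Proof of Theorem 4.1.** *Existence.* Take $h=V_{0,x}$ and $g=G_{0,x}$. The values $w$ and $P(w)$ have the same turning point $y$, and

$$T(w)=G_{0,y}(w)-G_{0,y}(P(w)).$$

Lemma B.3 gives (6), and (5) gives the expansions in (7).

*Uniqueness.* The difference $F$ of two solutions of either problem is bounded and satisfies $F(w)=F(P(w))$. The map $h:\overline{\mathbb H}\to\overline{\mathbb H}$ is a proper surjection whose only nontrivial fibers are the pairs $\{w,P(w)\}$. Hence $F\circ h^{-1}$ is well defined, continuous on $\overline{\mathbb H}$, and real on $\mathbb R$.

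This function is holomorphic off a rectifiable arc. Such arcs are removable for continuous functions, by Painlevé's theorem. Reflection and Liouville's theorem make $F$ constant, and the normalization makes it zero.

*The integral formula.* Let $F$ be continuous on $\overline{\mathbb H}$, holomorphic on $\mathbb H$, real on $\mathbb R$ outside a compact interval, and meromorphic at infinity. Write $[Fh']_{-1}$ for the coefficient of $\zeta^{-1}$ in $Fh'$.

By (10), $h'$ is continuous on $\overline{\mathbb H}$ apart from inverse square-root singularities at $v$ and $P(v)$. Apply Cauchy's theorem on a large half-disc, take imaginary parts, and use $h\circ P=h$. This gives

$$-\pi[Fh']_{-1}=\operatorname{Im}\int_0^v\big(F(w)-F(P(w))\big)\,dh(w)+\int_{\mathbb R\setminus[P(v),v]}\operatorname{Im}F\,dh. \tag{12}$$

Taking $F=g$ completes (7).

*Arbitrary competitors.* Integrating (1) over a return gives

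$$w-P(w)=\int_0^{T(w)}b(z(t))\,dt.$$

Divide by $T(w)$ and let $w\to0$ through the observed set. Since $T(w)\to0$, both laws' passages shrink to the edge. Thus $\tilde b(0)=b(0)>0$.

Let $\tilde c$ be the first zero of $\tilde b$ in the competitor's hidden interval, or its right edge if there is none. For velocities that turn before $x$ under one law and before $\tilde c$ under the other, the records agree by continuity. By (6) and (7), the turning points agree, as do the integrals of the coefficients up to them. So the laws agree on $[0,\min(x,\tilde c)]$.

If $\tilde c<x$, then $\tilde b(\tilde c)=b(\tilde c)>0$, so $\tilde c$ is the right edge. Some observed returns would then be crossings for the competitor, a contradiction. ∎

**Proof of Corollary 4.2.** Fast crossings give equal lengths and germs. If $b$ has no zero, apply Theorem 3.1. Otherwise let $e$ be its zero. Theorem 4.1 identifies the law on $[\ell,e]$ if $b>0$ on $[\ell,e)$. Its mirror image identifies the law on $[e,r]$ if $b<0$ on $(e,r]$. Any remaining interval holds a single well, and the proof of Theorem 3.1 applies to it. ∎

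## Appendix E. Proofs for Approximate Records

**Proof of Theorem 4.3.** By Lemma B.3(3), the turning depth is comparable to $w^2$ on both branches. Hence $|P(w)|$ is comparable to $w$, and $P$ is Lipschitz. By (6) and Lemma B.3(1), $T$ is $\frac12$-Hölder. The same holds for the second law, so on $(0,w_N]$,

$$|P-\tilde P|\le C\sigma,\qquad |T-\tilde T|\le C\sigma^{1/2}.$$

Fix $v\le w_N$, with turning points $x,\tilde x$ and solutions $h,g,\tilde h,\tilde g$ of (6). Apply (12) to each of $F=\tilde g-g$, $F=\tilde h$ and $F=\tilde h^2$.

In each case, (6) and Hölder continuity give $F(w)-F(P(w))=O(\sigma^{1/2})$. The slit has bounded length, so the first integral is $O(\sigma^{1/2})$. The second integral is supported between $P(v)$ and $\tilde P(v)$. On its domain $h$ is monotone and Hölder, so it obeys the same bound.

By (5), the three coefficients $[Fh']_{-1}$ are

$$\tilde x-x,\qquad B-\tilde B,\qquad 2(M-\tilde M)-2\tilde A(B-\tilde B),$$

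with each primitive evaluated at its own turning point. All three are $O(\sigma^{1/2})$. The primitives are Lipschitz, so $B-\tilde B$ and $M-\tilde M$ are also $O(\sigma^{1/2})$ at a common argument $u$. Integration by parts gives

$$\int_0^u(A-\tilde A)\,b=M(u)-\tilde M(u)+\int_0^u\tilde A\,(\tilde b-b)=O(\sigma^{1/2}).$$

Put $m=|A(u)-\tilde A(u)|\le2Ku$. On $[u-m/(4K),u]$, the difference $A-\tilde A$ keeps its sign and has modulus at least $m/2$. Therefore $m^2/(8K^2)\le C\sigma^{1/2}$. ∎

**Proof of Proposition 4.4.** Divide $J$ into $2n+1$ equal intervals, and let $\phi_j$ be the tent function of slope $\pm1$ on the $j$th. For $\xi$ on the boundary of the cube $[-1,1]^{2n+1}$, set $b_\xi=b+\epsilon\sum_j\xi_j\phi_j$. By the Borsuk–Ulam theorem, any $2n$ continuous real functions of $\xi$ agree simultaneously at some pair $\pm\xi$. The two corresponding forces are $\epsilon|J|/(2n+1)$ apart.

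For part 1, take $\epsilon$ small and use the exit velocities and durations of the $n$ crossings.

For part 2, take $\epsilon=1$. The coefficients of the laws are uniformly bounded, so $V-\zeta$ and $G$ are uniformly bounded and holomorphic on some fixed region $|\zeta|\ge R$. Their constant terms do not depend on $\xi$. Use their coefficients of $\zeta^{-1},\dots,\zeta^{-n}$ as the $2n$ functions. Cauchy's estimates bound the remaining terms by $C2^{-n}$ on $|\zeta|\ge2R$. ∎
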